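# Jump Detection in Regression Surfaces With Long-Range Dependent and Heavy-Tailed Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the jump location curves of a regression surface can be recovered from an $n\times n$ grid when the errors are not independent. The errors are the sum of an i.i.d. field with an arbitrary distribution and an independent stationary Gaussian field. The spectral density of the latter is bounded outside every neighborhood of the origin and is $o(|\xi|^{-2})$ at the origin. The surface is Hölder continuous between the curves and its jumps are bounded away from zero. The curves may have corners and junctions, but not cusps.

We construct a detector that uses no information about the surface or the errors. Away from the border of the design space, its Hausdorff error is almost surely $O(\sqrt{\log n}/n)$ for i.i.d. errors and $O(\log n/n)$ in general. For spectral densities of order $|\xi|^{-2s}$ it attains the minimax rate. This rate is $n^{-1}(\log n)^{1/(2-2s)}$ for $0\le s<1/2$, $n^{-1}\log n/\log\log n$ for $s=1/2$, and $n^{-1}\log n$ for $1/2<s<1$. A variant for curves of known flatness has error $O(1/n)$ on disjoint curves with Hölder continuous tangents, for all errors in the model.

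**Key Words:** Edge detection; Hausdorff distance; Heavy tails; Jump location curves; Long memory; Minimax rate; Multiscale testing; Spatial correlation.

## 1 Introduction

The curves along which a surface jumps are often its most informative feature. They mark objects in an image, faults in a geological survey, and fronts in the atmosphere or the ocean. In such data, errors at different locations are seldom independent, and the correlation may persist over long distances. This paper determines what such correlation costs when the jump location curves (JLCs) are to be located.

In the statistical literature, JLCs are usually estimated under independence. Kernel, least squares and wavelet procedures are given by Qiu and Yandell (1997), Wang (1998) and Garlipp and Müller (2007), and confidence sets by Bengs *et al.* (2019). Sun and Qiu (2007) combine first-order and second-order derivative estimates. Their Theorem 3.1 states an almost sure Hausdorff error of $o(n^{-1}(\log n)^{1/2+\eta})$, $\eta>0$, for piecewise $C^4$ surfaces and i.i.d. errors with finite variance.

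With independent Gaussian errors, the minimax rate for a Lipschitz curve is $\sqrt{\log n}/n$ (Korostelev and Tsybakov 1993). The work closest to ours is Henneuse (2024), who obtains this rate for jump sets with corners and multiple points. His procedure needs a lower bound on the jump, and loses a diverging factor if the noise level or a geometric constant is unknown. Hall and Raimondo (1998) and Kim and Ohn (2026) treat integrated losses.

In the change-point literature, long memory has been studied in one dimension. See Horváth and Kokoszka (1997), Ben Hariz *et al.* (2007), who show that the rate $1/n$ for a jump survives it, and Wishart (2011) for kinks. For curves, the error must be controlled at all locations at once, and we know of no minimax result under dependence. If the spectral density is of order $|\xi|^{-2s}$, the contrast between neighboring averages over $w\times w$ pixels has variance of order $w^{2s-2}$. The usual union bound at one bandwidth then calls for $w$ of order $(\log n)^{1/(2-2s)}$, and this exponent diverges as $s\to1$.

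In this paper, we show that the minimax rate follows this exponent only while $s<1/2$. Beyond that point it saturates at $\log n/n$. The reason is that a JLC is connected, so weak evidence from small windows can be accumulated along it. Our detector tests chains of local contrasts at several scales at once, with thresholds estimated from the data. For i.i.d. errors, it removes the factor $(\log n)^\eta$ and the moment condition from the theorem of Sun and Qiu, and it needs only Hölder continuity between the curves. We exclude cusps and vanishing jumps.

Several ingredients have precedents. Accumulating evidence along paths underlies the tests of Arias-Castro *et al.* (2006, 2008). Retaining only minimal significant windows follows Dümbgen and Walther (2008) and Fryzlewicz (2024). Markatou *et al.* (1995) estimate scale through the empirical characteristic function. Our lower bound follows the classical scheme of Korostelev and Tsybakov (1993), with a new information calculation.

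Section 2 describes the procedure, Section 3 states its properties, and Section 4 gives examples. Section 5 contains some remarks. All proofs are in the appendices.

## 2 Jump Detection by Chains of Local Contrasts

Let $\Omega=[0,1]^2$ and $L=\log n$. We observe

$$Z_p=g(p/n)+\varepsilon_p,\qquad p\in\{1,\dots,n\}^2. \tag{1}$$

The indices $p$ are called pixels. We write $B(x,t)$ for a closed disc, and call the numbers $1,2,4,\dots$ dyadic. Integrals in $\xi$ are taken with respect to the uniform probability measure on $[-\pi,\pi]^2$. The errors satisfy the following condition.

**(N)** $\varepsilon_p=U_p+X_p$, where the $U_p$ are i.i.d. with any distribution and $X$ is an independent centered stationary Gaussian field with
$$\operatorname{Cov}(X_p,X_q)=\int e^{i\langle p-q,\xi\rangle}\phi(\xi)\,d\xi .$$
The density $\phi$ is bounded outside every neighborhood of $0$, and $|\xi|^2\phi(\xi)\to0$ as $\xi\to0$. Either component may vanish.

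For $M\ge4$, let $\mathcal G(M)$ be the class of surfaces $g$ on $\Omega$ having a closed jump set $D\subset\Omega$ with the following properties.

**(G1)** $|g(x)-g(y)|\le M|x-y|^{1/M}$ whenever the segment $[x,y]$ misses $D$.

**(G2)** If $x\in D$, $0<t\le1/M$ and $B(x,t)\subset\Omega$, then $B(x,t)$ contains discs $B_1,B_2$ of radius $t/M$ with $\inf_{B_2}g-\sup_{B_1}g\ge1/M$.

**(G3)** Every connected component of $D$ has diameter at least $1/M$. For $0<t\le1$, the points of $\Omega$ within distance $t$ of $D$ have area at most $Mt^{1/M}$.

For instance, let $D$ consist of finitely many $C^1$ arcs that meet at nonzero angles. If $g$ has bounded gradient off $D$ and jumps bounded away from zero, then $g\in\mathcal G(M)$ for some $M$. Tangents are not needed: the indicator of a von Koch snowflake also qualifies.

### 2.1 Proposed jump detection procedure

Lengths in this subsection are measured in pixels.

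- A *tile* of dyadic size $w$ is a block of pixels $(wi,wj)+\{1,\dots,w\}^2$, with $i,j$ integers.
- A *chain* of size $w$ and reach $k$ is a sequence $A_1,A_1',\dots,A_m,A_m'$ of distinct tiles of size $w$. Each tile is its predecessor shifted by $wu$, with $u\in\mathbb Z^2$ and $|u|_\infty\le k$.
- The *link* $(A_j,A_j')$ pairs each pixel $p\in A_j$ with its translate $q\in A_j'$.
- A *bundle* is a nonempty collection of chains of different sizes and common integer reach $k\le L^2$, whose pixels form a set of diameter at most $L^2$. Each chain carries a weight in $\{1,1/2,1/4,\dots\}$ that is at least $L^{-5}$.

Let $c_{pq}$ be the weight of the chain that produces the pair $(p,q)$. The criterion of a bundle is

$$S=\sum_{(p,q)}c_{pq}\tanh(Z_q-Z_p), \tag{2}$$

where the sum runs over the pairs of all its links. Differencing suppresses low frequencies in the errors, and the bounded transformation suppresses heavy tails.

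**Proposed Jump Detection Procedure**

- Call a bundle *significant* if $S>T$, with $T$ defined in Subsection 2.2.
- For a pixel $z$ and a dyadic $r\le L^2$, *flag* $(z,r)$ if $B(z,r)$ contains a significant bundle.
- *Retain* a flagged $(z,r)$ if there is no flagged $(z',r')$ with $r'<r$ and $|z'-z|\le3r$.
- Let $\widehat D_n$ be the set of points $z/n$ such that $(z,r)$ is retained for some $r$.

### 2.2 Selection of the threshold

For $v\in\mathbb Z^2$ with $0<|v|\le L^2$, let $\widehat\chi(t,v)$ be the average of $\cos\{t(Z_{p+v}-Z_p)\}$ over all available $p$. Let $\widehat t$ be the largest $t\in\{1,1/2,1/4,\dots\}$ with $\min_v\widehat\chi(t,v)\ge1/2$. Put

$$\widehat\gamma(v)=-\widehat t^{\,-2}\log\widehat\chi(\widehat t,v),\qquad \widehat\gamma(0)=0 .$$

Up to a nonnegative constant at nonzero lags, $\widehat\gamma$ estimates the semivariogram of $X$.

For a weighted list of pairs, let $d_p$ be the total weight of the pairs containing $p$, and let $\|d\|^2=\sum_p d_p^2$. Let $\mathcal B$ be the set of vectors

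$$b=\sum_{(p,q)}c_{pq}a_{pq}(\delta_q-\delta_p),\qquad |a_{pq}|\le1,$$

where $\delta_p$ is the unit vector at $p$. For a bundle of reach $k$ with $m$ links in all, define

$$\widehat V=2\|d\|^2+\max_{b\in\mathcal B}\Big\{-\sum_{p,q}b_pb_q\widehat\gamma(p-q)\Big\},\qquad H=5L+4m\log(2k+1),\qquad T=2\sqrt{\widehat VH}.$$

### 2.3 Selection of the window for flat curves

Elongated windows are better when the JLCs are nearly straight at small scales. For $1/L\le\theta\le1/40$, let $\mathcal G_n(M,\theta)$ consist of those $g\in\mathcal G(M)$ that satisfy a flatness condition of Reifenberg's type. Here $d_H$ is the Hausdorff distance.

**(F)** If $x\in D$, $0<t\le L^3/n$ and $B(x,t)\subset\Omega$, then some line $\ell$ through $x$ satisfies $d_H\{D\cap B(x,t),\,\ell\cap B(x,t)\}\le\theta t$.

For this class only the second step of the procedure changes. With $\Lambda=r/(10\theta)$, we flag $(z,r)$ if, for some unit vector $e$, each of the two rectangles

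$$\{u:\ \Lambda/2\le\pm\langle u-z,e\rangle\le3\Lambda/2,\ \ |\langle u-z,e^\perp\rangle|\le r\}$$

contains a significant bundle. The resulting estimator is denoted by $\widehat D_n^{\theta}$.

## 3 Some Statistical Properties

Fix $0<\rho<1/4$ and let $\Omega_\rho=[\rho,1-\rho]^2$. Our loss is

$$d_\rho(\widehat D,D)=\min\Big[1,\ \max\Big\{\sup_{x\in\widehat D\cap\Omega_\rho}\operatorname{dist}(x,D),\ \sup_{x\in D\cap\Omega_\rho}\operatorname{dist}(x,\widehat D)\Big\}\Big].$$

If $D\subset\Omega_{2\rho}$ and $d_\rho<\rho$, this equals the loss $d_H(\widehat D\cap\Omega_\rho,D\cap\Omega_\rho)$ of Sun and Qiu (2007). Unlike that loss, it is stable when a JLC touches the edge of $\Omega_\rho$.

The rates depend on the errors through three functions:

$$\sigma(w)=1+\sup_{\xi\ne0}\phi(\xi)\min(1,w^2|\xi|^2),\qquad I(r)=\sum_{\text{dyadic }w\le r}\frac{w}{\sigma(w)},$$

$$R(y)=\min\{\text{dyadic }r:\ rI(r)\ge y\}.$$

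One may read $\sigma(w)$ as the noise level at scale $w$, and $I(r)$ as the information per unit length of curve in the scales up to $r$. Since $1/\sigma(1)\le I(r)\le2r$ for $r\ge1$,

$$\sqrt{y/2}\le R(y)\le2\sigma(1)\,y\qquad(y\ge1). \tag{3}$$

**Theorem 3.1** *Assume (N). There is a constant $K$, depending only on $M$ and the law of the errors, such that for all large $n$,*

$$\sup_{g\in\mathcal G(M)}P\Big\{d_\rho(\widehat D_n,D)>K\,\frac{R(\log n)}{n}\Big\}\le n^{-2}.$$

*Hence $d_\rho(\widehat D_n,D)=O\{R(\log n)/n\}$ almost surely for every $g\in\mathcal G(M)$. This bound is always $O(\log n/n)$. It is $O(\sqrt{\log n}/n)$ when $\phi$ is bounded, and in particular for i.i.d. errors with any distribution.*

**Theorem 3.2** *Assume (N), and let $1/\log n\le\theta_n\le1/40$. There is a constant $K$, depending only on $M$ and the law of the errors, such that for all large $n$,*

$$\sup_{g\in\mathcal G_n(M,\theta_n)}P\Big\{d_\rho(\widehat D_n^{\theta_n},D)>K\,\frac{R(\theta_n\log n)}{n}\Big\}\le n^{-2}.$$

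These rates cannot be improved when $\phi$ satisfies

$$\phi(\xi)\ge c_0\,\sigma(1/|\xi|)\quad\text{for some }c_0>0\text{ and all }\xi\neq0. \tag{4}$$

Condition (4) holds whenever $\phi(\xi)\asymp\Phi(|\xi|)$ for a positive nonincreasing function $\Phi$ with $u^2\Phi(u)$ nondecreasing.

**Theorem 3.3** *Assume (N) and (4). There is $c>0$ such that, for all large $n$ and every estimator $\widehat D$,*

$$\sup_{g\in\mathcal G(M)}P\Big\{d_\rho(\widehat D,D)\ge c\,\frac{R(\log n)}{n}\Big\}\ge\frac12 .$$

*The same holds over $\mathcal G_n(M,\theta_n)$, for $1/\log n\le\theta_n\le1/40$, with $R(\theta_n\log n)$ in place of $R(\log n)$. Both statements remain true if the law of the errors is known and $g$ is the indicator of the region under a $C^1$ graph.*

Since $d_\rho\le1$, under (N) and (4) the three theorems also determine the order of the minimax expected loss. The estimator $\widehat D_n$ attains it over $\mathcal G(M)$ without knowledge of $M$, $\phi$ or the law of $U_p$.

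## 4 Examples

### 4.1 General curves

Table 1 lists spectral densities that satisfy (N) and (4). All entries are orders of magnitude, with $w,r\ge1$.

Table 1: Minimax Hausdorff error over $\mathcal G(M)$, in pixels.

| $\phi(\xi)$ | $\sigma(w)$ | $I(r)$ | Error |
|---|---|---|---|
| $\lvert\xi\rvert^{-2s}$, $0\le s<1/2$ | $w^{2s}$ | $r^{1-2s}$ | $(\log n)^{1/(2-2s)}$ |
| $\lvert\xi\rvert^{-1}$ | $w$ | $\log(2r)$ | $\log n/\log\log n$ |
| $\lvert\xi\rvert^{-2s}$, $1/2<s<1$ | $w^{2s}$ | $1$ | $\log n$ |
| $\lvert\xi\rvert^{-2}\log^{-2}(20/\lvert\xi\rvert)$ | $w^2/\log^2(2w)$ | $1$ | $\log n$ |

The sum $I(r)$ is dominated by the coarsest scale when $s<1/2$ and by the finest scales when $s>1/2$. At $s=1/2$ all scales contribute equally, which is why bundles contain chains of several sizes.

### 4.2 Smooth curves

Let $g\in\mathcal G(M)$ have finitely many disjoint closed $C^1$ JLCs, whose tangent direction has modulus of continuity $\omega$ in arc length. Then (F) holds for large $n$ whenever $\theta_n\ge4\omega(2L^3/n)$. If the tangents are Hölder continuous, $\theta_n=1/\log n$ is admissible whatever the exponent. Theorem 3.2 then gives an almost sure error of $O(1/n)$ for all errors satisfying (N).

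Under (4), the order $1/n$ is attainable over $\mathcal G_n(M,\theta_n)$ exactly when $\theta_n\log n$ is bounded. Thus the flatness needed for pixel accuracy does not depend on the memory of the errors.

## 5 Conclusions

Within the model (N), dependence raises the bound on the Hausdorff error of jump detection from order $\sqrt{\log n}/n$ to at most $\log n/n$. Under (4), the exact order is $R(\log n)/n$.

The results have several limits. The constants are not sharp, the dependent part of the errors is Gaussian, and $\widehat D_n^\theta$ needs $\theta$ as an input. The procedure is defined by an exhaustive search, and we have not studied its numerical performance. A fast implementation would be the natural next step.

# Appendix

Lengths are measured in pixels, and $\Gamma=nD$. We assume (N) and $g\in\mathcal G(M)$ throughout. Positive constants $c,K$ depend only on $M$ and the law of the errors, and may change from line to line. Statements hold for all $n$ beyond a bound that may also depend on $\rho$, but not on $g$ or $\theta$.

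For finitely supported $b$, let $\widetilde b(\xi)=\sum_pb_pe^{i\langle p,\xi\rangle}$. Then $\|b\|^2=\int|\widetilde b|^2$ and $\operatorname{Var}(\sum b_pX_p)=\int|\widetilde b|^2\phi$.

The definitions and (N) give

$$\sigma(w)\text{ and }\frac{w^2}{\sigma(w)}\text{ are nondecreasing},\qquad \frac{w^2}{\sigma(w)}\to\infty,\qquad \phi(\xi)\le\sigma(1/|\xi|). \tag{5}$$

For $r\ge1$ we also have $I(2r)=1/\sigma(1)+\sum_{w\le r}2w/\sigma(2w)\le3I(r)$.

## A Four Lemmas

For a weighted list of pairs, put

$$V=\|d\|^2+\max_{b\in\mathcal B}\operatorname{Var}\Big(\sum_pb_pX_p\Big).$$

**Lemma A.1** *Let $\psi$ be continuously differentiable with $|\psi|\le1$ and $|\psi'|\le1$, and let $S=\sum c_{pq}\psi(Z_q-Z_p)$. Then $P(|S-ES|>\sqrt{2Vx})\le2e^{-x}$ for $x>0$.*

**Proof:** We use two standard bounds on $\log Ee^{\lambda(F-EF)}$ (Boucheron *et al.* 2013, Sections 5.4 and 6.1). It is at most $\lambda^2\sum_ia_i^2/8$ if $F$ is a function of independent variables that changes by at most $a_i$ when the $i$-th variable changes. It is at most $\lambda^2a^2/2$ if $F$ is an $a$-Lipschitz function of a standard Gaussian vector.

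Changing $U_p$ changes $S$ by at most $2d_p$. Given $X$, the first bound is therefore $\lambda^2\|d\|^2/2$.

The gradient of $E(S\mid X)$ with respect to $X$ lies in $\mathcal B$. Write the relevant coordinates of $X$ as $\Sigma^{1/2}$ times a standard Gaussian vector. The second bound then applies to $E(S\mid X)$, with $a^2=\max_{\mathcal B}b^T\Sigma b$.

Together these give $Ee^{\lambda(S-ES)}\le e^{\lambda^2V/2}$, and Markov's inequality finishes the proof. □

**Lemma A.2** *There is an event $E_n$ of probability at least $1-n^{-2}$ on which every bundle satisfies*

$$V\le\widehat V\le KV\qquad\text{and}\qquad|S-ES|\le\sqrt{2VH}.$$

**Proof:** Let $\gamma(v)=\frac12\operatorname{Var}(X_v-X_0)$ and $h(t)=|Ee^{itU_0}|^2$. For $v\ne0$,

$$\chi(t,v):=E\cos\{t(\varepsilon_{p+v}-\varepsilon_p)\}=h(t)e^{-t^2\gamma(v)}.$$

Since $\gamma$ is bounded, some fixed $t_0\in\{1,1/2,1/4,\dots\}$ satisfies $\chi(t_0,v)\ge3/4$ for all $v\neq0$.

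Apply Lemma A.1 to $\widehat\chi(t,v)$, which averages at least $n^2/2$ pairs. Here $\|d\|^2\le16/n^2$. Each $b\in\mathcal B$ has $\widetilde b=(e^{i\langle v,\xi\rangle}-1)\widetilde a$ with $\|a\|^2\le2/n^2$. Hence $V\le K\sigma(|v|)/n^2\le KL^4/n^2$.

By (G3), the fraction of pairs whose segment meets $\Gamma$ is at most $K(L^2/n)^{1/M}$. By (G1), $g$ differs by at most $M(L^2/n)^{1/M}$ across each remaining pair. Take $x=4L$ and a union bound over the $O(L^4)$ choices of $v$ and $t\ge t_0$. With probability at least $1-n^{-3}$,

$$|\widehat\chi(t,v)-\chi(t,v)|\le n^{-1/(2M)}$$

for all these $t$ and $v$.

On this event, $\widehat t\ge t_0$ and $h(\widehat t)\ge\chi(\widehat t,v)\ge1/3$. Therefore

$$\widehat\gamma(v)=\gamma(v)+\nu+O(n^{-1/(2M)})\quad(v\ne0),\qquad \nu=-\widehat t^{\,-2}\log h(\widehat t)\in[0,K].$$

Now fix a bundle. It has at most $4L^4$ pixels, so $\sum d_p\le2L^2\|d\|$. Every $b\in\mathcal B$ satisfies $\sum b_p=0$ and $|b_p|\le d_p$. It follows that

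$$\Big|-\sum_{p,q}b_pb_q\widehat\gamma(p-q)-\operatorname{Var}\Big(\sum b_pX_p\Big)-\nu\|b\|^2\Big|\le KL^4n^{-1/(2M)}\|d\|^2\le\|d\|^2 .$$

This gives $V\le\widehat V\le(3+\nu)V$.

For the second assertion we count bundles. First choose one pixel of the bundle and the reach. Then, for each of the $O(\log L)$ sizes, choose whether it occurs and, if so, its weight, its first tile and its number of links. There are at most $n^2L^{K\log L}=n^{2+o(1)}$ such choices. Given them, the successive shifts can be chosen in at most $(2k+1)^{4m}$ ways.

Hence the sum of $e^{-H}$ over all bundles is at most $n^{-3+o(1)}$. Apply Lemma A.1 to each bundle with $x=H$. □

**Lemma A.3** *On $E_n$, every convex set that contains a significant bundle meets $\Gamma$.*

**Proof:** Suppose that a bundle lies in a convex set that misses $\Gamma$. Each difference $\varepsilon_q-\varepsilon_p$ is symmetric about zero, so $E\tanh(\varepsilon_q-\varepsilon_p)=0$. By (G1),

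$$|ES|\le M(L^2/n)^{1/M}\sum c_{pq}\le\tfrac12\|d\|.$$

Thus $S\le(\sqrt2+\frac12)\sqrt{VH}<T$, and the bundle is not significant. □

**Lemma A.4** *There is a constant $K_0\geq1$ such that the following holds on $E_n$. Suppose that*

$$x\in\Gamma\cap n\Omega_{\rho/4},\qquad K_0\le r\le\Lambda\le L^2/4,\qquad\Lambda I(r)\ge K_0L .$$

*Then there is a significant bundle all of whose pixels are within distance $r$ of $\Gamma\cap B(x,\Lambda)$.*

**Proof:** *Step 1: a chain of each size.* Let $w\le r/(2M)$ be dyadic, and put $t=2Mw$. By (G3), the component of $\Gamma$ through $x$ has a point at distance at least $n/(3M)$ from $x$. By connectedness, $x$ is joined to that point by a finite sequence in $\Gamma$ with steps at most $t$.

Put $x_1=x$, and let $x_{j+1}$ be the successor of the last term of the sequence that lies in $B(x_j,2t)$. Then $|x_{j+1}-x_j|\le3t$, and the $x_j$ are pairwise more than $2t$ apart. The first $m_w=\lceil\Lambda/(3t)\rceil$ of them exist and lie in $B(x,\Lambda)$. Moreover,

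$$\Lambda/(6Mw)\le m_w\le\Lambda/w .$$

By (G2), each $B(x_j,t)$ contains two discs of radius $2w$ on which $g$ differs by at least $1/M$. Each of these discs contains a tile of size $w$. Take $A_j$ in the disc where $g$ is lower and $A_j'$ in the other. The tiles are distinct, and consecutive tiles differ by a shift of length at most $5t$. They form a chain of reach $k=\lceil10M\rceil$.

*Step 2: choice of sizes and weights.* Fix a dyadic $w_0$, to be chosen in Step 4, and let $K_0\ge2Mw_0$. Until then, constants do not depend on $w_0$. Put

$$I_0=\sum_{w_0\le w\le r/(2M)}\frac{w}{\sigma(w)}\ \ge\ \frac{w_0}{\sigma(w_0)} ,$$

where $w$ is dyadic. The doubling property of $I$ gives

$$I(r)\le KI(r/2M)\le K(I_0+w_0)\le K\sigma(w_0)I_0 .$$

We thin these sizes twice, using a standard device for quasi-concave functions (cf. Brudnyi and Krugljak 1991).

1. Among sizes with the same value of $\lfloor\log_2\sigma(w)\rfloor$, keep the largest.
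2. Among the remaining sizes with the same value of $\lfloor\log_2\{w^2/\sigma(w)\}\rfloor$, keep the smallest.

In each group, the sum of $w/\sigma(w)$ is at most four times the term kept, by comparison with a geometric series. The final set $W$ therefore satisfies

$$J:=\sum_{w\in W}\frac w{\sigma(w)}\ \ge\ \frac{I_0}{16}\ \ge\ \max\Big\{\frac{w_0}{16\sigma(w_0)},\ \frac{I(r)}{K\sigma(w_0)}\Big\}. \tag{6}$$

We claim that, for every $\xi\neq0$,

$$\sum_{w\in W}\frac{\phi(\xi)\min(1,w^2|\xi|^2)}{\sigma(w)}\le6 . \tag{7}$$

Put $u=1/|\xi|$ and use (5). A term with $w\ge u$ is at most $\sigma(u)/\sigma(w)\le1$. The values $\sigma(w)$ lie in different intervals $[2^i,2^{i+1})$, so these terms sum to at most $3$. A term with $w<u$ is at most $\{w^2/\sigma(w)\}/\{u^2/\sigma(u)\}\le1$. The values $w^2/\sigma(w)$ also lie in different intervals of this form, so these terms sum to at most $3$ as well. This proves (7).

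For $w\in W$, give the chain of size $w$ the weight $c_w=2^{-\lfloor\log_2\sigma(w)\rfloor}$. Then $1/\sigma(w)\le c_w\le2/\sigma(w)$, and $c_w\ge L^{-5}$ by (5). The weights are distinct, so $\sum_{w\in W}c_w\le2$. All pixels lie within $r$ of $\Gamma\cap B(x,\Lambda)$, so their diameter is at most $4\Lambda\le L^2$. We have obtained a bundle.

*Step 3: its mean and variance.* Choose $a$ with $P(|\varepsilon_0|\le a/2)\ge3/4$. Then $P(|\varepsilon_q-\varepsilon_p|\le a)\ge1/2$ for all $p,q$. Since $E\tanh(\varepsilon_q-\varepsilon_p)=0$, every pair of our bundle satisfies

$$E\tanh(Z_q-Z_p)\ge\tfrac12\min_{|y|\le a}\{\tanh(y+1/M)-\tanh y\}>0 .$$

Hence $ES\ge c\sum_{w}c_wm_ww^2\ge c\Lambda J$. Since $d_p\le2$, we also have

$$\|d\|^2\le2\sum_pd_p=4\sum_wc_wm_ww^2\le8\Lambda J .$$

Let $b\in\mathcal B$. Grouping the pairs by their size $w$ and their shift $v=q-p$ gives

$$\widetilde b(\xi)=\sum_{w\in W}\sum_v(e^{i\langle v,\xi\rangle}-1)\,\widetilde a_{w,v}(\xi),\qquad\sum_v\|a_{w,v}\|^2\le c_w^2m_ww^2\le\frac{4\Lambda w}{\sigma(w)^2}.$$

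For each $w$ there are at most $(2k+1)^2$ shifts, and each satisfies $|e^{i\langle v,\xi\rangle}-1|\le K\min(1,w|\xi|)$. The Cauchy–Schwarz inequality and (7) give

$$\phi\,|\widetilde b|^2\le K\sum_{w,v}\sigma(w)\,|\widetilde a_{w,v}|^2 .$$

Integrating, $\operatorname{Var}(\sum b_pX_p)\le K\Lambda J$. Thus $V\le K\Lambda J$.

*Step 4: significance.* The bundle has at most $2\Lambda/w_0$ links, so $H\le K(L+\Lambda/w_0)$. By Lemma A.2 and Step 3,

$$S-T\ge c\Lambda J-K\sqrt{\Lambda J\,(L+\Lambda/w_0)} .$$

This is positive if $\Lambda J\ge K_1(L+\Lambda/w_0)$, for a constant $K_1$ that does not depend on $w_0$.

By (5), we may choose $w_0$ with $w_0^2/\sigma(w_0)\ge32K_1$. The first bound in (6) then gives $\Lambda J\ge2K_1\Lambda/w_0$. The second gives $\Lambda J\ge K_0L/\{K\sigma(w_0)\}$, which is at least $2K_1L$ when $K_0$ is large enough. □

## B Proofs of Theorems 3.1 and 3.2

We work on $E_n$. Let $K_2\ge40K_0$ be a dyadic constant. Put $r^*=K_2R(L)$ for Theorem 3.1, and $r^*=K_2R(\theta L)$ for Theorem 3.2, where $\theta=\theta_n$. By (3), $r^*\le KL\le L^2$. We verify two properties in each case.

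**(a)** If $z\in n\Omega_\rho$ and $(z,r)$ is flagged, then $\operatorname{dist}(z,\Gamma)\le2r$.

**(b)** If $x\in\Gamma\cap n\Omega_{\rho/2}$ and $z$ is a pixel nearest to $x$, then $(z,r^*)$ is flagged.

*Circular windows.* Property (a) follows from Lemma A.3. For (b), apply Lemma A.4 with $r=\Lambda=r^*/4$. This is allowed because $\Lambda I(r)\ge K_0R(L)I(R(L))\ge K_0L$. The resulting bundle lies in $B(x,r^*/2)\subset B(z,r^*)$.

*Rectangular windows, property (a).* Let $\Lambda=r/(10\theta)$, so that $r\le\Lambda/4$ and $5\Lambda\le L^3$. By Lemma A.3, the two rectangles contain points $y_-,y_+\in\Gamma$. We have $|y_+-y_-|\le4\Lambda$, and some point $y$ of the segment $[y_-,y_+]$ is within $r$ of $z$.

Apply (F) at $y_-$ with radius $5\Lambda$, and note that $5\theta\Lambda=r/2$. The point $y_+$ is within $r/2$ of the resulting line through $y_-$, and hence so is $y$. The projection of $y$ on this line lies in $B(y_-,5\Lambda)$, so it is within $r/2$ of $\Gamma$. Thus $\operatorname{dist}(z,\Gamma)\le2r$.

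*Rectangular windows, property (b).* Let $\Lambda^*=r^*/(10\theta)$. Then $4r^*\le\Lambda^*\le KL$, by (3). Apply (F) at $x$ with radius $2\Lambda^*$, and let $e$ be the direction of the resulting line. The set $\Gamma\cap B(x,2\Lambda^*)$ lies within $r^*/5$ of this line, and contains points $x_\pm$ within $r^*/5$ of $x\pm\Lambda^*e$.

Apply Lemma A.4 at $x_+$ and at $x_-$, with $r=r^*/10$ and $\Lambda=\Lambda^*/4$. This is allowed because

$$\Lambda I(r)\ge\frac{K_2}{40\,\theta}\,R(\theta L)\,I(R(\theta L))\ge K_0L .$$

Every pixel $u$ of the bundle obtained at $x_\pm$ satisfies

$$|\langle u-z,e^\perp\rangle|\le\frac{r^*}5+\frac{r^*}{10}+1\le r^*,\qquad|\langle u-z,e\rangle\mp\Lambda^*|\le\frac{\Lambda^*}4+\frac{r^*}5+\frac{r^*}{10}+1\le\frac{\Lambda^*}2 .$$

So both rectangles contain a significant bundle, and (b) holds.

*Conclusion.* Let $(z,r)$ be retained, with $z\in n\Omega_\rho$. By (a), some $x\in\Gamma$ is within $2r$ of $z$, and $x\in n\Omega_{\rho/2}$ because $r\le L^2$. By (b), there is a flagged $(z',r^*)$ with $|z'-z|\le2r+1\le3r$. Retention forces $r\le r^*$, so $\operatorname{dist}(z,\Gamma)\le2r^*$.

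Conversely, let $x\in\Gamma\cap n\Omega_\rho$, and start from the flagged pair given by (b). If the current pair $(z,r)$ is not retained, move to a flagged pair of radius at most $r/2$ whose center is within $3r$ of $z$. This process ends at a retained pair, after a total displacement of at most $6r^*$. So $x$ is within $7r^*$ of a detected pixel.

Therefore $d_\rho\le7r^*/n$ on $E_n$, which proves both probability bounds. The almost sure statement follows from the Borel–Cantelli lemma, and the general bound $O(\log n/n)$ from (3). If $\phi$ is bounded, then $\sigma$ is bounded, $I(r)\asymp r$, and $R(L)\asymp\sqrt L$. □

## C Proof of Theorem 3.3

Put $\theta=1$ for $\mathcal G(M)$, and $\theta=\theta_n$ for the flat class. Write $R=R(\theta L)$, and let $j\ge1$ be a constant integer to be chosen. Set $h=R/2^j$ if $R\ge2^j$, and $h=1/2$ otherwise. In both cases $h\ge R/2^{j+1}$. Put $\Lambda=4h/\theta$, which is $O(L)$ by (3).

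*The hypotheses.* Take $N=\lfloor\sqrt n\rfloor$ equally spaced points $u_1,\dots,u_N$ in $[n/3,2n/3]$. Let $f_0\equiv\lfloor n/2\rfloor+1/4$ and

$$f_i(u)=f_0+h\cos^2\Big\{\frac{\pi(u-u_i)}{2\Lambda}\Big\}\,\mathbf 1(|u-u_i|\le\Lambda),\qquad1\le i\le N .$$

Let $g_i$ be the indicator of the region on or under the graph of $f_i$, rescaled to $\Omega$. Denote its jump set by $D_i$ and the law of the data by $P_i$.

Each $f_i$ is $C^1$ with slope at most $\theta/2$. Conditions (G1) and (G3) are immediate. Condition (G2) holds with discs centered at distance $t/2$ above and below $x$. In the flat case, (F) holds with the horizontal line through $x$.

The top of the $i$-th bump is at distance $h$ from every other graph. Hence, for any estimator, the events $F_i=\{d_\rho(\widehat D,D_i)<h/(2n)\}$, $1\le i\le N$, are disjoint.

*The information bound.* Let $b$ be the indicator of the pixels where $g_i\ne g_0$. If $h=1/2$, then $b=0$ and $P_i=P_0$.

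Otherwise $h$ is dyadic. The support of $b$ meets at most $h$ rows and at most $3\Lambda$ columns, each in an interval. For the coordinate vectors $e_1,e_2$ and dyadic $w$, it follows that

$$\|b\|^2\le3\Lambda h,\qquad\|b(\cdot+we_l)-b\|^2\le6\Lambda w\quad(l=1,2). \tag{8}$$

Let $\Sigma$ be the covariance matrix of $X$ on the grid. Adding the independent field $U$ cannot increase the Kullback–Leibler divergence. By Parseval's identity and the Cauchy–Schwarz inequality,

$$2\,\mathrm{KL}(P_i\|P_0)\le b^T\Sigma^{-1}b=\sup_{a\neq0}\frac{\langle a,b\rangle^2}{a^T\Sigma a}\le\int\frac{|\widetilde b|^2}{\phi}.$$

We bound $1/\phi$ using (4) and (5). If $|\xi|_\infty\le\pi/h$, then $1/|\xi|\ge h/5$, so $1/\phi(\xi)\le K/\sigma(h)$. Otherwise some dyadic $w\le h$ satisfies $\pi/2<w|\xi|_\infty\le\pi$. For this $w$, we have $1/\phi(\xi)\le K/\sigma(w)$, and $|e^{iw\xi_l}-1|^2\ge2$ for $l=1$ or $l=2$. Consequently,

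$$\frac1{\phi(\xi)}\le\frac K{\sigma(h)}+K\sum_{\text{dyadic }w\le h}\ \sum_{l=1}^2\frac{|e^{iw\xi_l}-1|^2}{\sigma(w)} .$$

Multiply by $|\widetilde b|^2$, integrate, and use (8). This gives

$$\mathrm{KL}(P_i\|P_0)\le K\Lambda I(h)=\frac{4K\,hI(h)}{\theta}.$$

By the minimality of $R$,

$$hI(h)\le2^{1-j}\,\frac R2\,I\Big(\frac R2\Big)<2^{1-j}\theta L .$$

Choose $j$ so large that $\mathrm{KL}(P_i\|P_0)\le L/8$ for all $i$.

*Conclusion.* For disjoint events $F_i$, Fano's inequality gives

$$\frac1N\sum_{i=1}^NP_i(F_i)\le\frac{\max_i\mathrm{KL}(P_i\|P_0)+\log2}{\log N},$$

and the right side is at most $1/2$ for large $n$. So for some $i$, with $P_i$-probability at least $1/2$,

$$d_\rho(\widehat D,D_i)\ge\frac h{2n}\ge2^{-j-2}\,\frac{R(\theta L)}n .$$

This proves the theorem. □
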